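# High-Dimensional Clustering of Stationary Gaussian Time Series without Sparsity or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Gu and Whitehouse proposed to cluster $d$ time series by cross-predictability. Their analysis concerns a vector autoregression and asks for a length $T$ that is polynomial in the mixing time. We give an exact recovery theorem for centered stationary Gaussian processes whose innovation variances are at least 1 and whose variances are at most $K$. Suppose that each cluster is connected by pairs with order-$p$ cross-predictability at least $G\le1$, and that a coherence-based dependence between clusters is at most $D<G$. Then $T=\widetilde O\big(G(G-D)^{-2}(\log d+p)\big)$ observations suffice, where the hidden factors are logarithmic in $Kp/(G-D)$. No sparsity, mixing, spectral smoothness or bound on cluster size is assumed. The algorithm takes $K,p,G,D$ as inputs and is polynomial-time for fixed $p$. The condition $G>D$ is necessary, the rate is optimal up to the hidden factors when $p=O(\log d)$, and without Gaussianity the required length can be linear in $d$.

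## 1 Introduction

Time series often fall into groups whose members help to predict one another. Hong, Gu and Whitehouse [1] model this by a vector autoregression (VAR)
$$X(t+1)=AX(t)+Z(t),\qquad Z(t)\overset{\text{iid}}{\sim}N(0,\Psi),\tag{1.1}$$
with $A$ block diagonal and $\|A\|_2<1$. Their Theorem 4.3 asserts a cluster recovery property (CRP): a regularized Dantzig selector gives every series a nonzero coefficient vector supported in its own cluster. The theorem requires lag-one covariances to exceed twice
$$\rho=\frac{16\|\Sigma\|_2\max_j\Sigma_{jj}}{\min_j\Sigma_{jj}\,(1-\|A\|_2)}\sqrt{\frac{6\log d+4}{T}},\tag{1.2}$$
where $\Sigma$ is the stationary covariance.

This leaves two difficulties. The CRP allows a cluster to break into pieces. Also, one slow mode makes both $\|\Sigma\|_2$ and $(1-\|A\|_2)^{-1}$ large, even if every series has bounded variance. Slow modes are a real obstacle for sample covariances, because independent persistent series look correlated.

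We address both difficulties by comparing regularized log-periodograms. Our contributions are as follows.

- **Exact recovery without mixing.** Under a separation condition on pairs, Theorem 4.1 recovers the whole partition of a stationary Gaussian process. The factors in (1.2) are replaced by logarithms of a variance bound. The process need not be a VAR, or even ergodic.
- **An exponential gain.** For a family of dense, nonsymmetric VARs, (1.2) demands $T\gtrsim d^4\log d$, whereas $O(\log d)$ observations suffice (Proposition 4.3).
- **Lower bounds.** The separation condition cannot be relaxed, the rate is nearly optimal for $p=O(\log d)$, and Gaussianity cannot simply be dropped (Proposition 4.4).

Our estimator differs from that of [1], and the two sets of hypotheses are not nested. Some change is unavoidable, since the range of penalties derived in [1] does not guarantee the CRP (Remark 4.5).

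## 2 Related Work

**Learning autoregressions.** The $\ell_1$ methods of [2, 3, 4] reach logarithmic sample sizes under sparsity, with constants depending on stability. Simchowitz et al. [5] remove mixing, but use least squares and hence $T\gtrsim d$.

For dense systems, the closest result is that of Vu, Lokhov and Vuffray [6]. For symmetric $A$ and $\Psi=I$, they estimate all entries to accuracy $\epsilon$ from order $\epsilon^{-2}(1-\|A\|_2)^{-4}\log d$ observations. We do not estimate $A$, but we need neither symmetry nor a polynomial dependence on the stability margin. Martin et al. [7] prove exact recovery for a different, blockmodel notion of cluster when $T\gtrsim d^2\log^2d$.

**Clustering by dependence.** Ryabko [8] clusters stationary ergodic processes into a known number of independent groups. The guarantee is asymptotic. Yao et al. [9] characterize, through shared eigenfrequencies, classes on which independence is consistently testable. High-dimensional spectral methods [10, 11] impose regularity on the spectral density. We know of no earlier logarithmic-length recovery guarantee that allows arbitrary spectral measures.

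**Borrowed ideas.** Our two dependence measures are finite-order versions of the Gaussian information rate of Gelfand and Yaglom [12] and Geweke [13]. Estimating an innovation variance by an averaged log-periodogram is due to Davis and Jones [14]. The taper is that of Kolmogorov and Zhurbenko, used against strong spectral peaks by Velasco [15]. The periodic construction in Proposition 4.4(c) is in the spirit of an impossibility proof in [8]. The main new step is Lemma A.1, which holds uniformly over all variances.

## 3 Methodology

### 3.1 Problem Formulation

We observe $X(1),\dots,X(T)$ from a centered stationary Gaussian process in $\mathbb R^d$, $d\ge2$. Its coordinates are partitioned into unknown clusters. Let $s_i^2$ be the innovation variance of $X_i$, that is, the mean squared error of the best linear prediction of $X_i(0)$ from $X_i(-1),X_i(-2),\dots$. We assume that, for a known $K\ge2$,
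$$1\le s_i^2\le\operatorname{Var}X_i(0)\le K\quad\text{for all }i.\tag{3.1}$$
Fix an integer $p\ge1$. Throughout, $c,C,C_0,\dots$ denote positive absolute constants.

**Definition 3.1 (Cross-predictability).** For $i\ne j$, let $G_{ij}=\log(s_i^2/v_{ij})$, where
$$v_{ij}=\min_{|a_n|,|b_n|\le2K}\operatorname{Var}\Big(X_i(0)-\sum_{n=1}^pa_nX_i(-n)-\sum_{|n|\le p}b_nX_j(-n)\Big).$$

Thus $G_{ij}>0$ when short windows of the two series predict $X_i$ better than its entire own past does. Any predictor that uses only past values gives a lower bound on $G_{ij}$.

**Definition 3.2 (Dependence).** Let $F$ be the spectral measure matrix, and let $f_{ii},f_{jj},f_{ij}$ be densities with respect to $F_{ii}+F_{jj}$. The squared coherence is $\kappa_{ij}=|f_{ij}|^2/(f_{ii}f_{jj})$, with $0/0=0$. Let $\bar\kappa_{ij}(\omega)$ be its essential supremum on the arc $(\omega-1/p,\omega+1/p)$, taken as 0 on a null arc. Set
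$$D_{ij}=-\frac1\pi\int_0^\pi\log\big(1-\bar\kappa_{ij}(\omega)\big)\,d\omega.$$

Independent series have $D_{ij}=0$, whatever their individual spectra.

### 3.2 Algorithm

The inputs are $K$, $p$ and levels $0\le D<G\le\log K$. The last inequality can be arranged by enlarging $K$. Put
$$\Delta=G-D,\qquad\varepsilon=\Delta/G,\qquad g=\varepsilon\min(G,1),$$
$$\eta=(\varepsilon/10)^2,\qquad L=\log(e/\eta),\qquad B=\lceil C_0\log(Kp/g)\rceil,$$
where $C_0$ is fixed in §A.2. Let $N=\lfloor(T-2p)/(4B)\rfloor$ and $M=4NB$.

**Step 1: Taper.** Let $h_{p+1},\dots,h_{p+M}$ be the coefficients of $(1+z+\dots+z^{4N-1})^B$, padded with zeros and scaled so that $\sum h_t^2=1$. For a series $Y$, define $\widehat Y(\omega)=\sum_th_te^{-\mathrm i\omega t}Y(t)$. Write
$$\Omega=\{2\pi m/M:\ 2B\le m<2B(N-1)\},\qquad\langle\varphi\rangle=\frac2M\sum_{\omega\in\Omega}\varphi(\omega).$$

**Step 2: Score.** For $U,R\in\mathbb C$ and $V=U-R$, let
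$$\ell=\log\frac{\eta+|U|^2}{\eta+|R|^2},\qquad\chi=\frac{\min(1,|V|^2)}{(1+|R|^2)^2},\qquad Q=\min\Big(1,\frac{|V|^2}{\eta+|R|^2}\Big),$$
$$\psi(U,R)=\ell+\theta\chi-\theta'Q,\qquad\theta=\frac{\varepsilon}{200},\quad\theta'=\frac{\theta}{4000L}.$$
The term $\ell$ measures the gain in prediction. The two small corrections offset its fluctuations.

**Step 3: Search.** Let $\mathcal N$ be the set of $(a,b)\in\mathbb R^{p+1}\times\mathbb R^{2p+1}$ with entries in $2^{-B}\mathbb Z\cap[-3K^2,3K^2]$. For $i\ne j$ and $(a,b)\in\mathcal N$, form
$$U(t)=\sum_{n=0}^pa_nX_i(t-n),\qquad V(t)=\sum_{|n|\le p}b_nX_j(t-n),\qquad R=U-V.$$
Compute $S_{ij}(a,b)=\langle\psi(\widehat U,\widehat R)\rangle$ and $\widehat G_{ij}=\max_{\mathcal N}S_{ij}(a,b)$.

**Step 4: Cluster.** Link $i$ and $j$ when $\max(\widehat G_{ij},\widehat G_{ji})>\tau$, and return the connected components.

Since $|\mathcal N|\le e^{CpB}$, the cost is $d^2\,\mathrm{poly}(T)\,(Kp/g)^{O(p)}$.

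## 4 Main Results

**Theorem 4.1.** *Let $X$ be a centered stationary Gaussian process satisfying (3.1), and let $0\le D<G\le\log K$. Assume:*

- *(S1) $D_{ij}\le D$ whenever $i$ and $j$ lie in different clusters;*
- *(S2) each cluster is connected by the pairs within it that satisfy $\max(G_{ij},G_{ji})\ge G$.*

*If $\delta\in(0,1)$ and*
$$T\ge C\,\frac{BL}{\varepsilon g}\Big(\log\frac d\delta+pB\Big),\tag{4.1}$$
*then with probability at least $1-\delta$ the algorithm returns exactly the true clusters, for every $\tau\in[D+\Delta/3,\ D+\Delta/2]$.*

For $G\le1$ we have $1/(\varepsilon g)=G/\Delta^2$. If moreover the clusters are independent, we may take $D=0$, and (4.1) becomes
$$T\gtrsim\frac1G\log\frac{Kp}G\Big(\log\frac d\delta+p\log\frac{Kp}G\Big).$$
The conclusion includes the analogue of the CRP for our graph: no link joins two clusters, and every series in a cluster of size at least two has a link.

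We next specialize to the model of [1].

**Corollary 4.2.** *Let $X$ be the stationary solution of (1.1), with $A$ block diagonal of spectral radius below 1, $\Psi\succ0$ and $\min_i\Psi_{ii}\ge1$. Let $\mu$ be the largest canonical correlation between two different blocks of $Z(t)$.*

*(a) Condition (3.1) holds with $K=\max(2,\max_i\Sigma_{ii})$, and (S1) holds with $D=-\log(1-\mu^2)$. Hence (S2) with $D<G\le\log K$ and (4.1) give exact recovery. If $\Psi=I$ and $\|A\|_2<1$, then $K\le2/(1-\|A\|_2)$.*

*(b) If $\Psi\succeq I$ and $\|A\|_2<1$, then $G_{ij}$ and $D_{ij}$ have the same limit as $p\to\infty$, namely $I_{ij}=-\pi^{-1}\int_0^\pi\log(1-\kappa_{ij})\,d\omega$.*

The quantity $I_{ij}$ is twice the mutual information rate. For large $p$, our hypothesis thus says that the links holding a cluster together carry more information than any link between clusters. In the setting of (b), suppose the clusters are independent and none splits into independent parts. Then (S1) and (S2) hold with $D=0$ for some $p$ and $G>0$, which depend on the model.

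**Proposition 4.3.** *Let $\Psi=I$, and let every block of $A$ have the form*
$$P\big(\tfrac12(I-\Pi)+(1-\phi)\Pi\big).$$
*Here $P$ is the cyclic shift of order $m$, and $\Pi$ is any real circulant orthogonal projection of rank $\phi m$, with $0<\phi\le\frac12$. These may differ between blocks. Then $T\ge C\log(d/\delta)$ suffices for exact recovery with probability $1-\delta$. The condition of [1] requires $T\ge c\,\phi^{-4}\log d$ for every block.*

For two blocks of size $d/2\ge3$ and $\Pi=\mathbf{11}^\top/m$, the blocks are fully dense and the latter requirement is $T\gtrsim d^4\log d$.

**Proposition 4.4.**

*(a) If $0<G\le D$ and $G\le\log K$, one Gaussian process can satisfy (3.1), (S1) and (S2) for two different partitions.*

*(b) Let $0\le D<G\le1$ and $K\ge3$. Any procedure with error probability below $1/4$ under the assumptions (3.1), (S1), (S2) needs $T\ge c\,G\Delta^{-2}\log d$. For $D=0$, this already holds over block diagonal VARs.*

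*(c) If non-Gaussian stationary processes are allowed, such a procedure needs $T>d/4-1$, even for $K=2$, $p=1$, $D=0$ and $G=\log(4/3)$.*

**Remark 4.5 (The penalty range in [1]).** The estimator of [1] minimizes $\lambda\|\hat\Sigma\beta-\hat\gamma_i\|_\infty+\|\beta\|_1$. Take $A=I/2$, $\Psi=3I/4$, a fixed $d\ge7$, and at least two clusters, of sizes $d_l$.

The inradii used in [1] are $d_l^{-1/2}$ and $d_l^{-1/2}/2$, and the cross-cluster covariance is zero. As $T\to\infty$, their condition (A.22) holds, and their range (A.21) tends to $(4\max_ld_l,\infty)$. It therefore eventually contains $\lambda=5d$.

Since $\hat\Sigma\to I$, with probability tending to one $\|z\|_1<5d\|\hat\Sigma z\|_\infty$ for all $z\ne0$. The unique minimizer is then $\hat\Sigma^{-1}\hat\gamma_i$. Each of its entries is a nonzero rational function of data having a density, so it is almost surely nonzero. The CRP thus fails with probability tending to one.

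The gap in their proof is that the maximal residual is located within one cluster in their (A.3), whereas their Lemma A.1 needs the maximum over all coordinates.

## 5 Conclusion

For Gaussian series with bounded variances and separated pairwise dependence, slow mixing does not prevent exact clustering from logarithmically many observations. We do not know whether the logarithmic factors in (4.1) are needed, or whether the running time can be made polynomial in $p$. The constants have not been optimized.

## A Proof of Theorem 4.1

We must show that all pairs from different clusters score below $\tau$, and that all pairs with $G_{ij}\ge G$ score above it. The argument has three parts.

(1) We bound the score at one frequency, and reduce to independent frequencies (§A.1 and §A.2).

(2) Pairs from different clusters impose a lower bound on $\tau$ (§A.3). Predictive pairs impose an upper bound (§A.4).

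(3) We verify that these bounds hold simultaneously and leave the stated interval (§A.5).

Taking $C$ large in (4.1), we may assume, for any prescribed absolute constant $C'$, that
$$N\ge C'\frac{L}{\varepsilon g}\Big(\log\frac d\delta+pB\Big).\tag{A.1}$$

### A.1 The Score at One Frequency

**Lemma A.1.** *There are $\lambda=c\varepsilon/L$ and $\alpha\in[1-\varepsilon/10,1]$, depending only on $\varepsilon$, with the following properties. Let $(U,R)$ be any centered, jointly circular complex Gaussian pair. Put $V=U-R$, $u=\mathbb E|U|^2$ and $r=\mathbb E|R|^2$.*

*(i) If $|\mathbb EU\bar V|^2\le\kappa\,\mathbb E|U|^2\,\mathbb E|V|^2$ with $0\le\kappa<1$, then*
$$\log\mathbb Ee^{\lambda\psi}\le-\lambda(1+22\theta)\log(1-\kappa).$$

*(ii) For every positive $u^*\ge u$,*
$$\log\mathbb Ee^{-\lambda\psi}\le-\lambda\Big[\alpha(\log u^*+1-r)-\frac{u^*-u}{\eta}\Big].$$

The proof is given in Section B.

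We also use that $\psi$ is Lipschitz. The maps $z\mapsto\log(\eta+|z|^2)$, $\chi$ and $Q$ are continuous and piecewise smooth, with gradients $O(\eta^{-1/2})$. Hence, for some $C_1\ge1$,
$$|\psi(U,R)-\psi(U',R')|\le C_1\eta^{-1/2}\big(|U-U'|+|R-R'|\big).\tag{A.2}$$

### A.2 Construction of Independent Frequencies

Let $\hat h(x)=\sum_th_te^{\mathrm itx}$. A real centered stationary series has a spectral representation $Y(t)=\int e^{\mathrm itx}dZ_Y(x)$, so that $\widehat Y(\omega)=\int\hat h(x-\omega)\,dZ_Y(x)$. Split this integral as
$$\widehat Y(\omega)=Y^{\rm in}(\omega)+Y^{\rm out}(\omega),$$
over the band $J_\omega=[\omega-\frac\pi{2N},\omega+\frac\pi{2N})$ and its complement. The two parts are orthogonal, and both are linear in $Y$.

The set $\Omega$ is the union of $2B$ progressions, each with $N-2$ points and spacing $\pi/N$. The bands of one progression are disjoint subsets of $(0,\pi)$. Spectral increments on such sets are uncorrelated and have zero pseudo-covariance. Therefore the pairs $(U^{\rm in}(\omega),R^{\rm in}(\omega))$ are circular Gaussian and independent along each progression. This remains true when the spectrum has atoms.

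Let $\psi^{\rm in}=\psi(U^{\rm in},R^{\rm in})$ and $S^{\rm in}=\langle\psi^{\rm in}\rangle$. Since $2/M=1/(2BN)$, Hölder's inequality across the progressions gives
$$\log\mathbb Ee^{\pm\lambda NS^{\rm in}}\le N\big\langle\log\mathbb Ee^{\pm\lambda\psi^{\rm in}}\big\rangle.\tag{A.3}$$

**Lemma A.2.** *Let $B\ge2$ and $\xi=6\sqrt{KB}\,2^{-B}$. For every centered stationary Gaussian series $Y$ of variance at most $K$,*
$$\langle\mathbb E|Y^{\rm out}|^2\rangle\le\xi^2,\qquad\mathbb P\big(\langle|Y^{\rm out}|\rangle>2\xi\big)\le e^{-N/2}.$$

*Proof.* We have $\hat h(0)\le\sqrt M$. For $0<|x|\le\pi$,
$$|\hat h(x)|=\hat h(0)\Big|\frac{\sin2Nx}{4N\sin(x/2)}\Big|^B\le\sqrt M\Big(\frac\pi{4N|x|}\Big)^B.$$
Summing over one progression therefore gives, for every $x$,
$$\sum_\omega|\hat h(x-\omega)|\mathbf 1\{x\notin J_\omega\}\le2\sqrt M\,2^{-B}\sum_{m\ge0}(2m+1)^{-B}\le3\sqrt M\,2^{-B}.$$
The spectral measure has mass at most $K$, and $9KM4^{-B}=N\xi^2$. Along the progression we obtain
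$$\sum_\omega\mathbb E|Y^{\rm out}(\omega)|^2\le N\xi^2,\qquad\mathbb E\Big|\sum_\omega z_\omega Y^{\rm out}(\omega)\Big|^2\le N\xi^2\quad\text{if all }|z_\omega|\le1.$$
Averaging over progressions proves the first claim, and with it $\mathbb E\langle|Y^{\rm out}|\rangle\le\xi$.

Finally, $\langle|Y^{\rm out}|\rangle=\sup_{|z_\omega|\le1}\operatorname{Re}\langle zY^{\rm out}\rangle$. Each variable in this supremum has standard deviation at most $\xi/\sqrt N$. Lemma D.2 gives the second claim. ∎

Every filter in $\mathcal N$ has $\|a\|_1+\|b\|_1\le\Lambda:=3K^2(3p+2)$. Because $g\le\varepsilon$ and $g/(Kp)\le1/2$, a large absolute $C_0$ ensures $B\ge\max(2,\log(Kp/g))$ and
$$4C_1\Lambda\xi/\sqrt\eta\le g/20.\tag{A.4}$$

Apply Lemma A.2 to the $d(2p+1)$ series $X_i(\cdot-n)$ with $|n|\le p$. By linearity, (A.2) and (A.4), outside an event of probability $d(2p+1)e^{-N/2}$,
$$|S_{ij}(a,b)-S^{\rm in}_{ij}(a,b)|\le g/20\le\Delta/20\quad\text{for all }i\ne j,\ (a,b)\in\mathcal N.\tag{A.5}$$

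### A.3 Lower Bound of τ

Fix a pair with $D_{ij}\le D$ and a filter in $\mathcal N$. Let $\kappa_\omega$ be the essential supremum of $\kappa_{ij}$ on $J_\omega$. The variables $U^{\rm in}(\omega)$ and $V^{\rm in}(\omega)$ are integrals over $J_\omega$ against $dZ_{X_i}$ and $dZ_{X_j}$ respectively. By Cauchy–Schwarz, their squared correlation is at most $\kappa_\omega$.

By (A.1), $N\ge4p$. Hence $J_\omega\subset(x-1/p,x+1/p)$ for every $x\in[\omega,\omega+2\pi/M)$. These cells are disjoint subsets of $(0,\pi)$, so
$$\langle-\log(1-\kappa_\omega)\rangle\le D_{ij}\le D.$$

Also $22\theta D\le0.11\,\varepsilon G=0.11\Delta$. Lemma A.1(i), (A.3) and Markov's inequality now give
$$\mathbb P\big(S^{\rm in}_{ij}(a,b)>D+0.21\Delta\big)\le e^{-\lambda N\Delta/10}.\tag{A.6}$$

### A.4 Upper Bound of τ

Fix a pair with $G_{ij}\ge G$. We first exhibit a good filter in $\mathcal N$.

Multiply the optimal residual in Definition 3.1 by $e^{G/2}/s_i\le\sqrt K$, so that its variance is at most 1. Write it as $U-V$, and round every coefficient $a_n,b_n$ up to a multiple of $2^{-B}$. The result belongs to $\mathcal N$ and has $a_0\ge e^{G/2}/s_i$.

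Rounding changes the standard deviation of $R$ by at most $(3p+2)2^{-B}\sqrt K\le\Lambda\xi\le g/200$. Moreover, $U(0)-a_0X_i(0)$ and the past of $U$ both lie in the span of the past of $X_i$. Writing $s^2(U)$ for the innovation variance of $U$, we get
$$s^2(U)\ge a_0^2s_i^2\ge e^G,\qquad\operatorname{Var}R\le1+g/20,\qquad\operatorname{Var}U\le K\Lambda^2.\tag{A.7}$$

Next we transfer these bounds to the frequency grid. Put
$$w_Y(\omega)=\mathbb E|\widehat Y(\omega)|^2=\int|\hat h(x-\omega)|^2dF_Y(x).$$
Since $h$ is supported on $M$ consecutive integers,
$$\frac1M\sum_{m=0}^{M-1}|\hat h(x-2\pi m/M)|^2=1\quad\text{for every }x.\tag{A.8}$$
Thus $w_Y$ has average $\operatorname{Var}Y$ over the full grid of $M$ frequencies.

Let $f_U\,dx/2\pi$ be the absolutely continuous part of $F_U$. Discarding the singular part and applying Jensen's inequality gives
$$\log w_U(\omega)\ge\frac1{2\pi}\int|\hat h(x-\omega)|^2\log f_U(x)\,dx.$$
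By (A.8) and Lemma D.1, the full-grid average of $\log w_U$ is at least $\log s^2(U)$. By (A.7), the full-grid average of $\log w_U+1-w_R$ is therefore at least $G-g/20$.

The functions $w_Y$ are even, and $\Omega\cup(-\Omega)$ omits a fraction $2/N$ of the grid. By concavity of the logarithm, the omitted points contribute at most
$$\frac2N\Big(1+\log\frac{N\operatorname{Var}U}2\Big)\le\frac2N\log(2NK\Lambda^2)\le\frac g{20}.$$
The last step uses $N\ge C'B/g$ and $\log(2K\Lambda^2/g)\le CB$. Consequently
$$\langle\log w_U+1-w_R\rangle\ge G-\Delta/10.$$

Apply Lemma A.1(ii) to $(U^{\rm in},R^{\rm in})$ with $u^*=w_U$. Orthogonality gives $r\le w_R$ and $u^*-u=\mathbb E|U^{\rm out}|^2$. By Lemma A.2, Minkowski's inequality and (A.4),
$$\langle u^*-u\rangle/\eta\le\Lambda^2\xi^2/\eta\le\Delta/20.$$
Since $\alpha\ge1-\varepsilon/10$, (A.3) yields
$$\log\mathbb Ee^{-\lambda NS^{\rm in}}\le-\lambda N\big[\alpha(G-\Delta/10)-\Delta/20\big]\le-\lambda N(G-\Delta/4).$$
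For this filter, it follows that
$$\mathbb P\big(S^{\rm in}_{ij}(a,b)<G-0.35\Delta\big)\le e^{-\lambda N\Delta/10}.\tag{A.9}$$

### A.5 Existence of τ

Take a union bound over (A.5), (A.6) and (A.9). The total failure probability is at most
$$2d^2e^{CpB}e^{-\lambda N\Delta/10}+d(2p+1)e^{-N/2}.$$
Since $\lambda\Delta\ge c\varepsilon g/L$, this is at most $\delta$ by (A.1).

On the remaining event, $\widehat G_{ij}\le D+0.26\Delta$ whenever $D_{ij}\le D$, and $\widehat G_{ij}\ge D+0.6\Delta$ whenever $G_{ij}\ge G$. For $\tau$ in the stated interval, (S1) excludes all links between clusters and (S2) makes each cluster connected. ∎

## B Proof of Lemma A.1

Let $\zeta$ be a standard exponential variable, and define
$$\Phi(x)=\mathbb E\log(\eta+x\zeta),\qquad\alpha=\Phi'(1).$$
Then $\mathbb E\ell=\Phi(u)-\Phi(r)$. The function $\Phi$ is increasing and concave, and $y\mapsto\Phi(e^y)$ is convex. Restricting to $\zeta\ge1$ gives the lower bound in
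$$\frac1{e(1+x)}\le\Phi'(x)\le\frac1\eta.$$
Also $0\le1-\alpha=\mathbb E\frac\eta{\eta+\zeta}\le\frac{\sqrt\eta}2\mathbb E\zeta^{-1/2}\le\sqrt\eta=\varepsilon/10$.

Put $v=\mathbb E|V|^2$ and $q=\mathbb EQ$. Write $V=\beta R+W$ with $W$ independent of $R$. With $w=\mathbb E|W|^2$, we have $v=|\beta|^2r+w$.

**Step 1: Means of the corrections.** Clearly $0\le\chi\le Q\le1$ and $\mathbb E\chi\le v$. The density of $|R|^2$ is at most $1/r$. For $r>1$, this gives
$$\mathbb E\chi\le|\beta|^2+w\,\mathbb E(1+|R|^2)^{-2}\le|\beta|^2+w/r=v/r.$$
Hence in all cases
$$\mathbb E\chi\le v/\max(1,r).\tag{B.1}$$

The event $\{|V|^2\ge v/4,\ |R|^2\le4r\}$ has probability at least $e^{-1/4}-e^{-4}>1/2$. It follows that
$$q\ge\frac1{32}\min\Big(1,\frac v{\eta+r}\Big),\tag{B.2}$$
and that $\mathbb E\chi\ge\min(1,v)/648$ when $r\le2$.

For $r\in[\frac12,2]$, we have $\mathbb E(\eta+|R|^2)^{-1}\le2\log(1+1/\eta)+1\le3L$. Thus $q\le\min(1,|\beta|^2+3Lw)\le3L\min(1,v)$, and so
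$$q\le2000L\,\mathbb E\chi\qquad\text{for }r\in[\tfrac12,2].\tag{B.3}$$

**Step 2: A Bernstein bound.** We claim that, for some $C_2\ge8$,
$$\log\mathbb Ee^{t\psi}\le t\,\mathbb E\psi+C_2t^2q\qquad\text{for }|t|\le1/8.\tag{B.4}$$
Since $e^y\le1+y+y^2e^{|y|}$, it suffices to find a number $m$ with
$$\mathbb E\big[(\psi-m)^2e^{|\psi-m|/8}\big]\le Cq.\tag{B.5}$$

*Case $v\ge(\eta+r)/4$.* Here $q\ge1/128$ by (B.2). Take $m=\log\frac{\eta+u}{\eta+r}$. Write $|U|^2=u\zeta_1$ and $|R|^2=r\zeta_2$, with $\zeta_1,\zeta_2$ standard exponential and possibly dependent. Then
$$|\psi-m|\le|\log\zeta_1|+|\log\zeta_2|+1.$$
As $\mathbb Ee^{|\log\zeta|/2}<\infty$, Cauchy–Schwarz gives $\mathbb Ee^{|\psi-m|/4}\le C$. This implies (B.5).

*Case $v<(\eta+r)/4$.* Take $m=0$. We first show that, for $y>0$,
$$\mathbb P\big(|V|^2\ge y(\eta+|R|^2)\big)\le\frac{8v}{y(\eta+r)}.\tag{B.6}$$
For $r\le\eta$ this follows from Markov's inequality. For $r>\eta$ we may assume $4v<yr$, since otherwise the bound is trivial. Then $|\beta|\le\sqrt y/2$, and the event forces $|W|^2\ge y|R|^2/4$. This has probability $w/(w+yr/4)\le4v/(yr)$, which proves (B.6).

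The same bound holds with $(U,u)$ in place of $(R,r)$. In the present case, the triangle inequality gives $\eta+u\ge(\eta+r)/4$. We also have the pointwise bounds
$$|e^{\ell/2}-1|\le\frac{|V|}{\sqrt{\eta+|R|^2}},\qquad|e^{-\ell/2}-1|\le\frac{|V|}{\sqrt{\eta+|U|^2}}.$$
Combining these with (B.6) and (B.2) yields $\mathbb P(|\ell|>x)\le Cqe^{-x}$ for $x\ge1$. They also give $\ell^2\le9Q$ on $\{|\ell|\le1\}$. Since $|\psi|\le|\ell|+Q$, splitting at $|\ell|=1$ proves (B.5).

Set $\lambda=\theta'/C_2$. Then (B.4) gives
$$\log\mathbb Ee^{\lambda\psi}\le\lambda\big[\Phi(u)-\Phi(r)+\theta\mathbb E\chi\big],\tag{B.7}$$
$$\log\mathbb Ee^{-\lambda\psi}\le-\lambda\big[\Phi(u)-\Phi(r)+\theta\mathbb E\chi-2\theta'q\big].\tag{B.8}$$

**Step 3: Proof of (i).** Let $\gamma=-\log(1-\kappa)\ge\kappa$. We have
$$r\ge u+v-2\sqrt{\kappa uv}\ge(1-\kappa)u,$$
and therefore $\Phi(u)-\Phi(r)\le\gamma$. There are three cases.

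- If $\kappa\ge1/4$, then $\mathbb E\chi\le1\le4\gamma$.
- If $\kappa<1/4$ and $v\le16\kappa u$, then $u\le4r/3$, and (B.1) gives $\mathbb E\chi\le22\gamma$.
- If $v>16\kappa u$, then $r-u\ge v/2$. Concavity and (B.1) give
$$\Phi(r)-\Phi(u)\ge\frac v{2e(1+r)}\ge\frac{\mathbb E\chi}{4e}\ge\theta\mathbb E\chi.$$

In every case, the bracket in (B.7) is at most $(1+22\theta)\gamma$.

**Step 4: Proof of (ii).** The function $\sigma(r)=\Phi(1)+\alpha(r-1)-\Phi(r)$ is convex, with minimum $\sigma(1)=0$. On $[\frac12,2]$,
$$\sigma''(r)=\mathbb E\frac{\zeta^2}{(\eta+r\zeta)^2}\ge\frac1{9e}.$$
Outside that interval we therefore have $\sigma(r)\ge1/200\ge2\theta'q$. Inside it, (B.3) gives $\theta\mathbb E\chi\ge2\theta'q$. So the bracket in (B.8) is always at least $\Phi(u)-\Phi(1)-\alpha(r-1)$.

Finally, the bound on $\Phi'$ and the convexity of $\Phi(e^y)$ give
$$\Phi(u)\ge\Phi(u^*)-\frac{u^*-u}\eta\ge\Phi(1)+\alpha\log u^*-\frac{u^*-u}\eta.$$
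This proves (ii). ∎

## C Proofs of the Remaining Results

### C.1 Proof of Corollary 4.2

(a) Conditioning on the past of all coordinates gives $s_i^2\ge\Psi_{ii}$. Let $i$ and $j$ lie in different blocks $l$ and $l'$. Since the transfer function is block diagonal, the spectral densities at each frequency have the form
$$f_{ij}=x^*\Psi_{ll'}y,\qquad f_{ii}=x^*\Psi_{ll}x,\qquad f_{jj}=y^*\Psi_{l'l'}y.$$
Hence $\kappa_{ij}\le\mu^2$. For $\Psi=I$, the last assertion follows from $\Sigma=\sum_{n\ge0}A^n(A^n)^\top$.

(b) The spectral density matrix, relative to $dx/2\pi$, is continuous and at least $I/4$. Thus $\kappa_{ij}$ is continuous and below 1, and $D_{ij}\to I_{ij}$.

A residual of variance at most $K$ has coefficients of Euclidean norm at most $2\sqrt K$. The constraint in Definition 3.1 is therefore inactive. So $v_{ij}$ decreases to the prediction error of $X_i(0)$ given its own past and the whole path of $X_j$. This is the innovation variance of $X_i-\mathbb E[X_i\mid X_j]$, whose spectral density is $f_{ii}(1-\kappa_{ij})$. Lemma D.1 gives $G_{ij}\to I_{ij}$. ∎

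### C.2 Proof of Proposition 4.3

Within a block, $P$ commutes with $\Pi$, and $\Pi_{ii}=\phi$. The block of $A$ has norm $1-\phi$, and the block of $\Sigma$ is
$$\frac43(I-\Pi)+\frac{\Pi}{\phi(2-\phi)}.$$
Thus $\Sigma_{ii}\le2$. With cyclic indices,
$$X_i(t+1)-\tfrac12X_{i-1}(t)=Z_i(t)+(\tfrac12-\phi)(\Pi X(t))_{i-1}.$$
The right side has variance $1+(\frac12-\phi)^2/(2-\phi)\le9/8$.

Conditioning $X_i(t+1)$ on $X_i(t)$ and on all coordinates before time $t$ gives
$$s_i^2\ge1+\sum_{k\ne i}A_{ik}^2\ge1+A_{i,i-1}^2\ge5/4.$$
Theorem 4.1 therefore applies with $K=2$, $p=1$, $D=0$ and $G=\log(10/9)$.

In contrast, (1.2) gives $\rho\ge8\phi^{-2}\sqrt{6\log d/T}$. All covariances are at most 2 in modulus, so [1] needs $\rho<1$. ∎

### C.3 Proof of Proposition 4.4

For $0\le\nu<1$, let $Q_\nu$ be the law of the pair
$$X_1(t)=\nu X_2(t-1)+\sqrt{1-\nu^2}\,Z(t),$$
where $X_2$ and $Z$ are independent standard Gaussian white noises. Both series have variance and innovation variance 1. Moreover $G_{12}=D_{12}=-\log(1-\nu^2)$.

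(a) Take $\nu^2=1-e^{-G}$. The pair can be regarded as one cluster or as two.

(b) Put $\nu^2=1-e^{-G}$, $\mu^2=1-e^{-D}$ and $m=\lfloor d/2\rfloor$. If $d$ is odd, add an independent white noise. Under the null, take $m$ independent pairs with law $Q_\mu$ and let every series be its own cluster. Under the alternative, one uniformly chosen pair has law $Q_\nu$ and forms a cluster. The hypotheses hold in both cases.

A pair supplies $T-1$ independent bivariate normal vectors and two uninformative coordinates. Diagonalize each vector and use $1+\chi^2(N(0,s)\|N(0,1))=(1-(s-1)^2)^{-1/2}$. Since $\nu\le0.8$, we obtain
$$1+\chi^2(Q_\nu\|Q_\mu)\le\Big(1-\frac{(\nu-\mu)^2}{(1-\mu)^2}\Big)^{-T}\le e^{CT(\nu-\mu)^2}.$$
Also $\nu-\mu\le(\nu^2-\mu^2)/\nu\le\Delta\sqrt{2/G}$. Lemma D.3 and $m+1\ge\sqrt d$ give the claim. When $D=0$, all these processes are block diagonal VARs.

(c) For a sign sequence $y$ of period $T+1$, define a null pair by
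$$X_k(t)=e_k\,y(t+n_k)+Z_k(t),\qquad k=1,2.$$
The signs $e_k$ and the shifts $n_k$ are uniform, the $Z_k$ are standard Gaussian white noises, and all are independent. For fixed $y$, the two series are independent, centered and stationary, and they satisfy (3.1) with $K=2$. Let $Q^0$ be the law of their observations when $y$ is drawn uniformly.

Let $Q^1$ be the law of the observations
$$X_1(t)=y'(t-1)+Z_1(t),\qquad X_2(t)=y'(t)+Z_2(t),$$
where $y'$ is a sequence of iid uniform signs. Here $s_1^2=s_2^2=2$ and $v_{12}\le3/2$, so $G_{12}\ge\log(4/3)$.

Under $Q^0$, the event $\{e_1=e_2,\ n_1\equiv n_2-1\}$ has probability $1/(2T+2)$. Conditionally on it, the observations have law $Q^1$. Hence $dQ^1/dQ^0\le2T+2$, and $1+\chi^2(Q^1\|Q^0)\le2T+2$.

Use $m=\lfloor d/2\rfloor$ independent pairs as in (b), each with its own $y$. A uniform error bound persists after averaging over these sequences. Lemma D.3 then gives $2T+2>m+1\ge d/2$. ∎

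## D Auxiliary Results

**Lemma D.1 (Kolmogorov–Szegő [16]).** *If the absolutely continuous part of the spectral measure of a stationary series is $f\,dx/2\pi$, then its innovation variance is $\exp\big(\frac1{2\pi}\int_{-\pi}^\pi\log f\big)$.*

**Lemma D.2 (Gaussian concentration [17]).** *Let $W$ be the almost surely finite supremum of a separable centered Gaussian process whose variances are at most $\sigma^2$. Then $\mathbb P(W>\mathbb EW+x)\le e^{-x^2/(2\sigma^2)}$ for $x>0$.*

**Lemma D.3 (Standard mixture bound).** *Suppose a test distinguishes $(Q^0)^{\otimes m}$, with both error probabilities below $1/4$, from the mixture in which one uniformly chosen factor is replaced by $Q^1$. Then $\chi^2(Q^1\|Q^0)>m$.*

*Proof.* The likelihood ratio of the mixture is an average of $m$ independent likelihood ratios. Its $\chi^2$ divergence is therefore $\chi^2(Q^1\|Q^0)/m$. If this is at most 1, the total variation distance is at most $1/2$, and the two errors sum to at least $1/2$. ∎

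## References

[1] D. Hong, Q. Gu, K. Whitehouse. High-dimensional time series clustering via cross-predictability. AISTATS, 2017.

[2] J. Bento, M. Ibrahimi, A. Montanari. Learning networks of stochastic differential equations. NeurIPS, 2010.

[3] S. Basu, G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.

[4] F. Han, H. Lu, H. Liu. A direct estimation of high dimensional stationary vector autoregressions. *JMLR*, 2015.

[5] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT, 2018.

[6] M. Vu, A. Lokhov, M. Vuffray. Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337.

[7] B. Martin, J. Agterberg, M. Cucuringu, A. Luati, F. Sanna Passino. Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

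[8] D. Ryabko. Independence clustering (without a matrix). arXiv:1703.06700.

[9] S. Yao et al. A spectral boundary for independence learnability. arXiv:2610.38999.

[10] A. Rosuel, P. Loubaton, P. Vallet. On the asymptotic distribution of the maximum sample spectral coherence of Gaussian time series in the high dimensional regime. arXiv:2107.02891.

[11] C. Baek, M.-C. Düker, V. Pipiras. Local Whittle estimation of high-dimensional long-run variance and precision matrices. *Ann. Statist.*, 2023.

[12] I. Gelfand, A. Yaglom. Calculation of the amount of information about a random function contained in another such function. *AMS Transl.*, 1959.

[13] J. Geweke. Measurement of linear dependence and feedback between multiple time series. *JASA*, 1982.

[14] H. Davis, R. Jones. Estimation of the innovation variance of a stationary time series. *JASA*, 1968.

[15] C. Velasco. Non-stationary log-periodogram regression. *J. Econometrics*, 1999.

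[16] P. Brockwell, R. Davis. *Time Series: Theory and Methods*, 2nd ed., §5.8. Springer, 1991.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*, Theorem 5.8. Oxford, 2013.
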